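# ATTENTION AT EVERY SCALE: THE DEPTH OF ROBUST STATE TRACKING UNDER ANY MONOTONE POSITIONAL BIAS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many layers or loops a causal softmax transformer needs to track a finite state when its answers must survive small errors in attention. For arbitrary nonincreasing relative positional biases, the answer is an explicit quantity, the *scale gap*, up to polylogarithmic factors in depth and score gain. The lower bound is unconditional and allows any width, any feedforward maps, and any absolute position encoding.

With RoPE, NoPE, ALiBi, and local windows, the optimal depth for parity and for the $S_5$ word problem is $\widetilde\Theta(1+\sqrt{n/K}+n/\Lambda)$. Here $K$ counts distinguishable keys and $\ln\Lambda$ is the range of the content scores. At fixed head dimension, these encodings therefore need about $\sqrt n$ layers even with logarithmic logit scaling. For attention decaying as $\Delta^{-\lambda}$ with bounded scores, the depth is $n^{1-o(1)}$ unless $\lambda=1$, which is the occupancy correction of dyadic attention.

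At this critical exponent, we construct one fixed block with dense attention and no loop index that computes all prefix products of a finite monoid in $O(\log n)$ loops, at every length. It tolerates errors of order $1/\log n$. With bounded scores, no loop-independent relative bias, monotone or not, permits constant tolerance at subpolynomial depth.

## 1 INTRODUCTION

Changing one bit of a string changes every later prefix parity. A transformer that tracks parity must carry that change across all distances, for all input bits at once. Logarithmic-depth constructions do this by giving each token its own address, stored in logarithmically many bits (Liu et al., 2023; Merrill & Sabharwal, 2025; Brösamle & Eckstein, 2026).

The Dyadic Scan Transformer (DST) of Anonymous (2026) avoids addresses. A mask supplies the offset $2^t$ at loop $t$, and a finite check certifies the trained model at all lengths, including rounding error. That paper also studies a soft dyadic bias for language models, with an empirical correction for the number of keys at each distance scale. No scan guarantee is given for the soft model. We ask which positional biases support error-tolerant state tracking without a supplied routing mask, and at what depth.

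**The intuition: a message must grow through every scale.** Suppose $b$ consecutive tokens know a message. A head that attends at distance $L\le b$ extends this interval by about $L$ tokens per loop. The head can fail in two ways. Its mass at distance $L$ may be *faint*, so that numerical error hides the message. It may also be *crowded* by mass at larger distances, so that simultaneous messages interfere. Sharper content scores address the first failure, and more key addresses address the second. We prove that these are the only obstructions.

**Contributions and scope.** First, we characterize the optimal depth for every family of monotone biases (§2–3). Second, we show that a fixed soft-attention block scans in logarithmic depth at every length, with the optimal order of precision (§3). Third, we evaluate the characterization for standard encodings and for the occupancy correction (§4–5). The results concern representability under worst-case errors. They make no claim about training.

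## 2 Scale gaps and the attention model

Throughout, $\log$ is base two. For $\Delta\ge1$, write $s(\Delta)=\lfloor\log\Delta\rfloor$, and let $r(\Delta)$ be the exponent of the largest power of two dividing $\Delta$.

**The task.** Given $x_1,\dots,x_n$ in a finite monoid $M$, position $i$ must output $y_i=x_1\circ\cdots\circ x_i$. The monoid is *not $\mathcal R$-trivial* if it has elements $m,u,u'$ with $m\circ u\ne m$ and $m\circ u\circ u'=m$. This includes every nontrivial group and the carry monoid of binary addition.

**Architecture.** Token $i$ has a state $z_i$, initialized from $x_i$. In each of $T$ loops, each of $H$ heads computes

$$
o_i=\frac{\omega v_0+\sum_{j=1}^{i} w(i-j)\,e^{\sigma_{ij}}\,v_j}{\omega+\sum_{j=1}^{i} w(i-j)\,e^{\sigma_{ij}}}. \tag{1}
$$

The *kernel* $w:\{0,\dots,n-1\}\to[0,\infty)$ is the exponential of the head's relative bias. It is not identically zero and is the same in every loop. It is *monotone* if $w(1)\ge w(2)\ge\cdots$.

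The value $v_j$ is a function of $z_j$ and lies in a Euclidean unit ball of any dimension. The score $\sigma_{ij}$ is a function of $z_i$ and $z_j$. The sentinel has a fixed value $v_0$ in the same ball and a weight $\omega>0$ that may depend on $z_i$.

The next state is a function of $z_i$ and the $H$ head outputs. The label is a function of the final state. All these functions are arbitrary and may depend on $n$, the loop, and the positions involved. The model thus includes untied weights, normalization, codebook projection, RoPE, and absolute encodings.

**Gain and addresses.** The model has *gain* $\Lambda\ge1$ if all scores lie in $[0,\ln\Lambda]$. It has $K\ge2$ *addresses* if, in each head and loop, a key's state and position assign it one of $K$ labels such that

$$
|\sigma_{ij}-\sigma_{ij'}|\le\ln\kappa\qquad\text{whenever keys } j,j' \text{ have the same label}. \tag{2}
$$

Here $\kappa\ge1$ is a constant.

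For example, take dot products in dimension $d$, with queries of norm at most $B$ and keys of norm at most one. A $1/(2B)$-net of the unit ball gives

$$
\Lambda=e^{2B},\qquad K\le(1+4B)^d,\qquad \kappa=e. \tag{3}
$$

This applies to RoPE by taking the rotated vectors. A bounded positional table can be absorbed into $\sigma$, changing $\Lambda$ and $\kappa$ by constant factors.

**Robustness.** Fix $0<\varepsilon\le1/10$. A model is *$\varepsilon$-robust* if its labels are correct on every input, even when an adversary adds a vector of norm at most $\varepsilon$ to each head output at every position and loop. Any certificate that treats head outputs as unknown within this radius proves this property. Let $T^*$ be the least depth of an $\varepsilon$-robust model with the given kernels, gain, and number of addresses.

**The scale gap.** A *scale* is a power of two in $[1,n/8]$. For each head, put

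$$
g(L)=L\,w(L),\qquad Z=\sum_{\Delta=0}^{n-1}w(\Delta).
$$

Given $\gamma>0$, call a scale $L$ *$G$-usable* if some head satisfies both

$$
g(L)\ge \frac{Z}{\gamma}\qquad\text{and}\qquad g(L)\ge\frac1{GK}\max_{L\le R<n}g(R). \tag{4}
$$

The *scale gap* $\Gamma(\gamma)$ is the least integer $G\ge1$ such that $[b/G,b]$ contains a $G$-usable scale for every scale $b$. If there is no such integer, it is infinite.

## 3 What depth is necessary and sufficient

Appendix A contains all proofs.

**Theorem 1 (Depth is the scale gap).** *Let $n\ge16$, let the kernels be monotone, and let $M$ be a finite monoid that is not $\mathcal R$-trivial. For absolute constants $c,C>0$,*

$$
\frac{c\,\varepsilon}{\kappa H\log^3 n}\;\Gamma\!\left(\frac{16\Lambda\log n}{\varepsilon}\right)\;\le\;T^*\;\le\;C\log^3 n\;\;\Gamma\!\left(\frac{\Lambda}{64\varepsilon}\right). \tag{5}
$$

*The upper bound holds for every finite monoid. For a nontrivial group, the lower bound holds even if only the last label must be correct.*

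Neither bound depends on the monoid. Up to the displayed factors, parity is as hard as the $\mathsf{NC}^1$-complete word problem of $S_5$.

Floating-point error analysis bounds the relative error of each summand, which permits fewer perturbations than an additive bound does. The crowding obstruction survives this restriction.

**Proposition 1 (Relative errors suffice).** *Suppose each key's address determines its value. Restrict the adversary to multiplying each normalized attention weight by a factor in $[1-\varepsilon,1+\varepsilon]$. The lower bound of Theorem 1 then holds with $\Gamma(\infty)$, defined by replacing the first condition in (4) with $w(L)>0$.*

For a model with a finite codebook, this hypothesis multiplies $K$ by at most the codebook size.

The upper bound in (5) uses a schedule that depends on position and loop. Length generalization requires one parameterization for all lengths. Define

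$$
w_\lambda(\Delta)=2^{-\lambda s(\Delta)}\quad(\Delta\ge1),\qquad w_\lambda(0)=1/8. \tag{6}
$$

**Theorem 2 (Uniform scan with dense attention).** *For every finite monoid $M$, there is a single block with the following components: two heads with kernels $w_1$ and $w_3$, zero content scores, linear value maps, a residual two-layer ReLU MLP, and nearest-codeword projection onto a finite codebook. Its input embedding depends only on $x_i$ and the bit $r(i)\bmod2$. Its parameters are independent of length and loop.*

*For every $n$ and every $T\ge121\lceil\log n\rceil$, iterating the block $T$ times gives all prefix products. This remains true if every head output, MLP preactivation vector, and MLP output is perturbed by norm at most $c_M/\log(2n)$, where $c_M>0$ depends only on $M$.*

Thus $\log\log n+O_M(1)$ bits of accuracy suffice at fixed width. The next theorem shows that the tolerance must shrink with length, even for nonmonotone biases such as a mask on the powers of two.

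**Theorem 3 (No constant tolerance at small depth).** *Let $|M|\ge2$ and $n\ge2$. Allow arbitrary nonnegative kernels and any number of addresses. Every $\varepsilon$-robust model for the last label has*

$$
T\ge\tfrac13\,(n/2)^{1/J^2},\qquad J=2H\Lambda/\varepsilon. \tag{7}
$$

For constant $H$ and $\Lambda$, polylogarithmic depth therefore forces $\varepsilon=O(\sqrt{\log\log n/\log n})$. Together, Theorems 2 and 3 show that the required accuracy $\log(1/\varepsilon)$ is $\Theta(\log\log n)$. DST escapes (7) because its kernel changes with the loop.

## 4 Standard positional encodings

In this section and the next, $M$ is not $\mathcal R$-trivial, $H$ and $\kappa$ are constant, and $\varepsilon=(\log n)^{-a}$ for a constant $a\ge2$. Tildes hide powers of $\log n$.

A head is *global* if its kernel is constant, as with NoPE or RoPE. It is *local* if its kernel is a fixed window containing offset one, or has a fixed positive ALiBi slope.

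**Corollary 1 (Standard encodings).** *Suppose every head is global or local, both kinds occur, and $\ln\Lambda$ is at most polylogarithmic. Then*

$$
T^*=\widetilde\Theta\!\left(1+\sqrt{n/K}+n/\Lambda\right).
$$

*The lower bound also holds when only one kind occurs.*

**Temperature and head dimension.** By (3), bounded scores require $\widetilde\Omega(n)$ depth at any width. At fixed head dimension, scaling the logits by any power of $\log n$ still leaves $\widetilde\Omega(\sqrt n)$ depth.

Polylogarithmic depth requires $K\ge n/\operatorname{polylog}n$. The logarithmic-size addresses in the constructions cited in §1 are therefore necessary for robust models with these encodings.

## 5 From the occupancy correction to a critical exponent

Consider a bounded bias table indexed by $s(\Delta)$, without clipping. Cell $s$ contains $2^s$ offsets. At a power-of-two horizon, the correction of Anonymous (2026) subtracts $\lambda\ln2^s$ from each occupied cell beyond the reference horizon. Up to a bounded term, the corrected kernel is $w_\lambda$.

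That paper's occupancy proposition excludes these newly occupied cells. Yet its experiments with an extended table locate the benefit of the correction in exactly these cells.

**Corollary 2 (Depth exponents).** *Use one previous-token head and one head with kernel $w_\lambda$. Let $K$ be at most polylogarithmic and let $\Lambda=n^\beta$, with $\lambda,\beta\ge0$ fixed. Then $T^*=n^{\tau+o(1)}$, where*

$$
\tau=\begin{cases}
\max\left\{1-\dfrac{\beta}{1-\lambda},\ \dfrac{1-\lambda}{2-\lambda}\right\},&\lambda<1,\\[2mm]
0,&\lambda=1,\\[1mm]
\max\left\{1-\dfrac{\beta}{\lambda-1},\ 0\right\},&\lambda>1.
\end{cases}
$$

With bounded scores, $\lambda=1$ is the only strength that avoids nearly linear depth. A larger gain compensates for overcorrection. No choice of $\beta$ brings an undercorrected model to subpolynomial depth.

Theorem 2 also gives the two dyadic coordinates separate roles. The scale coordinate $s$ makes every distance audible. One bit of the divisibility coordinate $r$ lets the block generate its own schedule.

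## 6 Related work

**Log-depth constructions.** Liu et al. (2023) simulate automata with length-dependent parameters. Merrill & Sabharwal (2025) give a uniform construction with hard attention and logarithmic precision. Brösamle & Eckstein (2026) use low-precision softmax with logarithmic width. RegularGPT (Chi et al., 2023) and DST use masks that change with depth. Theorem 2 combines fixed width, fixed dense kernels, and doubly logarithmic accuracy.

**Lower bounds.** Hahn (2020) bounds the influence of one token at fixed depth. His dilution argument, like the bounded-range selection bound of Anonymous (2026), underlies our treatment of faint heads. Li et al. (2026) characterize the regular languages recognized by fixed-depth, fixed-precision rotary models.

Guo et al. (2026) give a width-independent depth bound for copying under sequential rounded summation. It assumes that the only positional input is an eventually constant bias. Our error model is different. It permits arbitrary position-dependent computation and yields matching bounds across all monotone biases.

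**Multiscale attention.** Logarithmic distance biases appear in KERPLE (Chi et al., 2022). Anson et al. (2025) propose equal attention mass at each scale as a design goal. Theorem 1 shows when a quantitative form of that goal is computationally necessary.

**Techniques.** The general upper bound combines Sklansky's (1960) prefix network with scheduling against interference, as in wireless networks (Gupta & Kumar, 2000). Growing a region of senders resembles state transfer under long-range interactions (Eldredge et al., 2017). Theorem 2 uses the far-field cancellation familiar from multipole methods (Greengard & Rokhlin, 1987) and an elementary case of recognizability for substitution sequences (Mossé, 1992). The process in Theorem 3 is a weighted form of threshold growth (Gravner & Griffeath, 1993).

## 7 Limitations and conclusion

The lower bounds concern causal attention under adversarial errors. They do not exclude a model that exploits exact cancellation or one particular rounding rule. The statements at fixed head dimension are asymptotic, since the bound on $K$ in (3) is enormous at practical dimensions. The block in Theorem 2 has a large codebook and no normalization layers, and we do not show that training finds it. For nonmonotone kernels we give a lower bound but no characterization.

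For monotone kernels, the depth of robust state tracking can be read from the bias, the gain, and the number of addresses. Standard encodings need nearly one address per token to reach polylogarithmic depth. Equal mass at every scale achieves logarithmic depth without content addressing.

## References

Anonymous. Positions on trees, not lines: Exact length generalization via dyadic attention. Submitted to ICLR 2027, 2026.

B. Anson, X. Wang, and L. Aitchison. Scale-invariant attention. arXiv:2505.17083, 2025.

M. Brösamle and S. Eckstein. The expressive power of low precision softmax transformers with (summarized) chain-of-thought. *ICML*, 2026. arXiv:2605.18079.

T.-C. Chi, T.-H. Fan, P. Ramadge, and A. Rudnicky. KERPLE: Kernelized relative positional embedding for length extrapolation. *NeurIPS*, 2022.

T.-C. Chi, T.-H. Fan, A. Rudnicky, and P. Ramadge. Transformer working memory enables regular language reasoning and natural language length extrapolation. *Findings of EMNLP*, 2023.

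Z. Eldredge et al. Fast quantum state transfer and entanglement renormalization using long-range interactions. *Physical Review Letters*, 119, 2017.

J. Gravner and D. Griffeath. Threshold growth dynamics. *Transactions of the AMS*, 340, 1993.

L. Greengard and V. Rokhlin. A fast algorithm for particle simulations. *Journal of Computational Physics*, 73, 1987.

A. Guo, T. Huang, C. Yang, and Z. Li. Copying under repetition: From prefix matching to position hashing. arXiv:2610.26722, 2026.

P. Gupta and P. R. Kumar. The capacity of wireless networks. *IEEE Transactions on Information Theory*, 46, 2000.

M. Hahn. Theoretical limitations of self-attention in neural sequence models. *TACL*, 8, 2020.

X. Li, Z. Sha, S. Huang, X. Yang, and Z. Zhou. Rotary transformers recognize no new regular languages. arXiv:2612.47198, 2026.

B. Liu, J. T. Ash, S. Goel, A. Krishnamurthy, and C. Zhang. Transformers learn shortcuts to automata. *ICLR*, 2023.

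W. Merrill and A. Sabharwal. A little depth goes a long way: The expressive power of log-depth transformers. *NeurIPS*, 2025. arXiv:2503.03961.

B. Mossé. Puissances de mots et reconnaissabilité des points fixes d'une substitution. *Theoretical Computer Science*, 99, 1992.

J. Sklansky. Conditional-sum addition logic. *IRE Transactions on Electronic Computers*, EC-9, 1960.

## A PROOFS

A key's *weight* is its term in the denominator of (1). Its *share* is its weight divided by that denominator. We repeatedly use the following observation.

**Lemma 1 (Replacement).** *Suppose two attention averages have the same weights and values outside a set $D$ of keys. If $D$ has share at most $p$ in each, the averages differ by at most $2p$.*

*Proof.* Let $\bar v$ be their common average outside $D$. Each output equals $(1-p)\bar v$ plus $p$ times a vector in the unit ball. □

### A.1 Lower bound in Theorem 1

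Set $\delta=\varepsilon/(16\log n)$ and $\gamma=\Lambda/\delta$. Fix an integer $G$ with $2\le G<\Gamma(\gamma)$. We derive a contradiction from

$$
T\le \frac{c_0\,\delta G}{\kappa H\log^2n}, \tag{8}
$$

where $c_0$ is a small absolute constant. The bound follows by taking $G=\Gamma(\gamma)-1$, or $G\to\infty$ if the gap is infinite. When $\Gamma(\gamma)\le2$, it follows from $T^*\ge1$.

**Each head is faint or crowded.** Choose a scale $b$ such that $[b/G,b]$ contains no $G$-usable scale. Call the scales in this interval the *band*. There are at most $\log n$ of them. The smallest, $L_{\min}$, satisfies $L_{\min}-1<2b/G$.

Call a head *faint* if $g(L)<Z/\gamma$ throughout the band, and *crowded* otherwise. Every crowded head has an integer $R<n$ such that

$$
g(R)>GK\,g(L)\ \text{ for all }L\text{ in the band},\qquad R>GKb. \tag{9}
$$

To see this, let $L_0$ maximize $g$ over the band. It satisfies the first condition in (4), so it fails the second. Hence $g(R)>GKg(L_0)$ for some $R\ge L_0$. If $R<2b$, then $2^{s(R)}$ belongs to the band, and monotonicity gives $g(R)\le2g(L_0)$, a contradiction. So $R\ge2b$. Now $Rw(b)\ge g(R)>GKb\,w(b)$ gives $R>GKb$.

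**Windows and inputs.** Place as many consecutive windows $W_1,\dots,W_q$ of length $2b$ as possible in $[\lceil n/2\rceil+1,n-1]$. Then $q\ge1$ and $n\le16bq$. By monotonicity, every query in or after these windows has denominator at least $Z/2$.

Draw independent fair bits $\xi_1,\dots,\xi_q$. Put $m$ at position 1. If $\xi_k=1$, put $u$ or $u'$ at the first position of $W_k$, choosing the one that switches the running product between $m$ and $m\circ u$. Put the identity everywhere else. The input through $W_k$ depends only on $\xi_1,\dots,\xi_k$. Flipping $\xi_k$ changes every prefix product in $W_k$.

**The adversary.** For each crowded head, divide the windows into *stretches* of $\lfloor R/(2b)\rfloor$ consecutive windows, the last possibly shorter. A stretch spans at most $R$ positions. The number of stretches is at most

$$
4bq/R+1\le20bq/R. \tag{10}
$$

Fix a loop, a crowded head, and an address. Let $N(I)$ count the keys in $I$ with that address. Write $N_k=N(W_k)$, and let $S_k$ be the count in the earlier windows of the same stretch.

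For each band scale $L$, tile each window by blocks of length $L$. Call such a block $I\subseteq W_k$ *loud* if, for some address,

$$
\kappa\,w(L)\,N(I)>\delta\,w(R)\,S_k. \tag{11}
$$

For a query $i\in W_k$, the adversary returns the attention average after deleting the following keys of $W_k$.

- In a faint head, it deletes all keys at offset at least $L_{\min}$.
- In a crowded head, for each band scale $L$, it deletes the keys at offsets in $[L,2L)$ whose $L$-block is not loud.

Queries outside the windows are unperturbed. Call the result the *canonical run* on $\xi$. Its states through $W_k$ depend only on $\xi_1,\dots,\xi_k$.

These perturbations are allowed. In a faint head, the deleted weight is at most $\Lambda\sum_Lg(L)\le\delta Z\log n$.

In a crowded head, each range $[L,2L)$ meets at most two $L$-blocks. The $S_k$ earlier keys are at offsets below $R$. By (2) and the failure of (11), the weight deleted from one block at any address is at most $\delta$ times the weight of those earlier keys at that address.

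In both cases the deleted share is at most $2\delta\log n=\varepsilon/8$. By Lemma 1, the error is at most $\varepsilon/4$.

**Few blocks are loud.** Fix a canonical run, a loop, a crowded head, an address, and a band scale $L$. If $S_k>0$, the blocks of $W_k$ made loud by this address have total length at most

$$
L\,\frac{\kappa w(L)N_k}{\delta w(R)S_k}\le\frac{\kappa R}{\delta GK}\cdot\frac{N_k}{S_k},
$$

by (9). Their length is also at most $2b\le\kappa R/(\delta GK)$, and it is zero when $N_k=0$.

Within one stretch,

$$
\sum_{k:\,N_k>0}\min\{1,N_k/S_k\}\le1+\log n.
$$

Indeed, the first term is one. The remaining terms telescope after applying $\min\{1,x\}\le\log(1+x)$.

Sum over stretches using (10), and then over addresses, scales, heads, and loops. Averaged over $k$, the total length of loud blocks in $W_k$ is at most

$$
\frac{40\,\kappa HT\,b\log^2n}{\delta G}\le40c_0b.
$$

Choose $k$ uniformly, and obtain $\xi'$ by flipping $\xi_k$. The pairs $(\xi,k)$ and $(\xi',k)$ have the same distribution. By Markov's inequality, with probability at least $1-480c_0$, the total loud length in $W_k$ over both runs is less than $b/6$.

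**The flip stays in half a window.** The two canonical runs agree before $W_k$. Let $f$ be the last position of $W_k$ at which their states have differed so far. Initially it is the first position.

Blocks starting after $f$ have the same states in both runs. They also have the same loudness, because the counts $S_k$ agree. A query $i\in W_k$ with $i>f$ can therefore receive different outputs only in two cases:

- $i-f<L_{\min}$.
- Some key at an offset in $[L,2L)$ belongs to an $L$-block that starts at or before $f$ and is loud in at least one run. Then $i<f+3L$.

Over all loops, $f$ advances by less than

$$
2bT/G+3(b/6)<b.
$$

Within $W_k$, all differences are thus confined to its first half, which we call $D$. The last position of $W_k$ has the same final state in both runs but different correct labels. This proves the bound for all-prefix output.

**Reading only the last label.** Let $M$ be a group. Modify the inputs by using one fixed $u\ne1_M$ whenever $\xi_k=1$. The preceding argument is unchanged. The two inputs now differ at exactly one position and have different total products. It remains to hide $D$ from queries after $W_k$.

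Fix a loop, a crowded head, and an address. Let $\widehat N_k$ be the larger of the two values of $N_k$ obtained from the two choices of $\xi_k$. It is determined by $\xi_1,\dots,\xi_{k-1}$. Let $S_k^+$ count this address in the later windows of the stretch, in the run on $\xi$. Call $W_k$ *exposed* if $\kappa\widehat N_k>\delta S_k^+$.

We bound the expected number of exposed windows in a stretch. Sort the windows with $\widehat N_k>0$ into at most $1+\log n$ classes according to $\lfloor\log\widehat N_k\rfloor$. Call a window *full* if $N_k=\widehat N_k$.

Given the earlier bits, a window's class is known and it is full with probability at least one half. A union bound shows that $j$ successive members of a given class all fail to be full with probability at most $n2^{-j}$. The longest such run has expected length $O(\log n)$.

An exposed window is followed in its stretch by fewer than $2\kappa/\delta$ full windows of its class, since each contributes more than $\widehat N_k/2$ to $S_k^+$. Each class therefore has $O((\kappa/\delta)\log n)$ exposed windows in expectation. By (8)–(10), the probability that the chosen $W_k$ is exposed for any loop, head, or address is

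$$
O\!\left(THK\cdot\frac bR\cdot\frac{\kappa\log^2n}{\delta}\right)=O(c_0).
$$

For small $c_0$, we can fix $(\xi,k)$ such that $W_k$ is never exposed and its total loud length over both runs is below $b/6$. In particular, the $b$-block $D$ is never loud in either run.

Construct a hybrid run on $\xi'$. Through $W_k$, use the canonical run on $\xi'$. At every later position, supply the head outputs from the canonical run on $\xi$. The hybrid states then differ from those of the run on $\xi$ only in $D$.

Consider a query $i$ after $W_k$. All keys in $D$ are at offsets greater than $b$. In both runs, the share of $D$ is at most $2\delta$:

- In a faint head, its weight is at most $\Lambda g(b)\le\delta Z$.
- In a crowded head, suppose $i$ is within $R$ of the start of the stretch containing $W_k$. Since $D$ is not loud, its weight at each address is at most $\delta$ times that of the earlier windows of the stretch.
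- Otherwise, $i$ is beyond the stretch. The later windows of the stretch are closer to $i$ than $D$ is. Monotonicity, (2), and non-exposure give the same comparison with those windows.

By Lemma 1, the exact head outputs in the two runs differ by at most $4\delta$. The hybrid perturbations therefore have norm at most $4\delta+\varepsilon/4<\varepsilon$. Position $n$ gives the same answer on two inputs with different products, a contradiction. □

### A.2 Relative errors (Proposition 1)

Repeat A.1 with $\gamma\ge\Lambda/\delta$ so large that the first condition in (4) is equivalent to $w(L)>0$. A faint head then vanishes at all offsets at least $L_{\min}$ and needs no perturbation.

For a crowded head, every weight estimate was made separately at each address. Deletion multiplies an address's total weight by a factor in $[1-\varepsilon/8,1]$. Replacing the states in $D$ multiplies it by a factor in $[(1+\delta)^{-1},1+\delta]$.

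After normalization, the share of each address, and that of the sentinel, changes by a factor in $[1/F,F]$, where

$$
F=\frac{(1+\delta)^2}{1-\varepsilon/8}\le1+\varepsilon.
$$

Keys with the same address have the same value. Applying the address's factor to each of their normalized weights therefore produces the required output. □

### A.3 Upper bound in Theorem 1

Let $\gamma=\Lambda/(64\varepsilon)$, and suppose $G=\Gamma(\gamma)$ is finite.

**Reduction to broadcasts.** For each power of two $b<n$, in increasing order, cut the input into segments of length $2b$. Inductively, each token knows its prefix product within its half-segment. The last token of each left half broadcasts its product to the right half, whose tokens multiply it on the left of their own. After the last stage, all prefix products are known.

A broadcast has one phase for each scale $\rho\le b$, in increasing order. At the start of phase $\rho$, either the broadcast is finished or at least $\rho$ consecutive tokens, starting at the source, know the message.

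Choose a $G$-usable scale $L\in[\rho/G,\rho]$ and a head witnessing (4). Put $\ell=\lceil L/2\rceil$. In one *hop*, the last $\ell$ informed tokens inform the next $\ell$, stopping at the segment's end. Perform $32\rho/L$ hops. These inform $16\rho$ more tokens or finish the broadcast, which preserves the invariant. The last phase has $16\rho\ge b$, so it finishes the broadcast.

**Implementing a hop.** Use $Q=\lceil2GL(1+\ln n)/b\rceil$ loops. A segment's index modulo $Q(K-1)$ assigns it one of these loops and one of $K-1$ addresses. Segments with the same assignment are spaced by

$$
P=2bQ(K-1)\ge2GKL(1+\ln n).
$$

In its assigned loop, each sender uses its assigned address and a one-hot value encoding the pair (address, message). All other tokens use the remaining address and value zero. A receiver scores its segment's address $\ln\Lambda$ and every other address zero. Set $\omega=Z$ and $v_0=0$.

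The intended senders are at offsets between $1$ and $L$. Their total kernel weight $A$ satisfies

$$
A\ge\ell w(L)\ge Z/(2\gamma)=32\varepsilon Z/\Lambda.
$$

All segments follow the same relative schedule. By (4), the other visible senders with this address have total kernel weight at most

$$
\ell\sum_{j\ge1,\ jP<n}w(jP)\le\frac{\ell\,GKL\,w(L)(1+\ln n)}{P}\le\frac A2.
$$

The attention denominator is at most $3\Lambda A/2+2Z$. Among the coordinates for this address, the correct message thus leads by at least

$$
\frac{\Lambda A}{3\Lambda A+4Z}\ge\frac{8\varepsilon}{1+24\varepsilon}>2\varepsilon.
$$

The receiver decodes it under every allowed perturbation.

A phase uses $(32\rho/L)Q=O(G\log n)$ loops, because $\rho/L\le G$ and $\rho\le b$. There are $O(\log^2n)$ phases in total. □

### A.4 Uniform scan (Theorem 2)

We describe a finite-state procedure and then implement its update by one block.

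At level $t$, divide the sequence into *blocks* of length $2^t$, numbered from one. The *summary* of block $m$ consists of its product and the tag $r(m)\bmod2$. Nonexistent blocks have summary $\bot$.

Suppose all tokens in block $m$ hold a common datum $d_m$ from a fixed finite alphabet containing $\bot$. A *shift* gives them $d_{m-1}$, with $d_0=\bot$.

Values have one coordinate for each datum and a coordinate $\star$ used only by the sentinel, whose value is $e_\star$. We arrange the following reception property:

> If a listener is sent datum $\alpha$, then $o_\alpha\ge2o_\star$ and every other datum coordinate is at most $o_\star$. If nothing is sent, all datum coordinates are at most $o_\star$, and the listener records $\bot$.

**Shifts at level zero.** Use $w_3$ with $\omega=1/2$. Each token sends the unit vector of its datum. The previous token has weight one. All other tokens, including the listener, have total weight at most

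$$
\frac18+\sum_{s\ge1}2^s8^{-s}=\frac18+\frac13<\frac12.
$$

The reception property holds, so a shift takes one loop.

**Shifts at higher levels.** Split each block into two *cells* of length $c=2^{t-1}$. Block $m$ consists of cells $2m-1$ and $2m$. Assume each token knows its cell number modulo eight.

Use $w_1$ with $\omega=1/4$ for eight loops, one for each residue, taking odd residues first. Each cell $k$ of the current residue listens for $\alpha=d_{\lceil k/2\rceil-1}$. Cell $k-1$ sends $+e_\alpha$ and cell $k-2$ sends $-e_\alpha$, when these cells exist. All other cells send zero.

The senders know $\alpha$. For odd $k$, they form the preceding block. For even $k$, cell $k-2$ belongs to that block, and cell $k-1$ has already received the datum. Cell 1 has no senders and records $\bot$.

Consider a listener at position $x\in[1,c]$ of its cell. Before normalization, its two sending cells contribute

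$$
\sum_{\Delta=x}^{x+c-1}\bigl(w_1(\Delta)-w_1(\Delta+c)\bigr)\ge\frac12
$$

to coordinate $\alpha$. Indeed, a summand is at least $1/c$ when $\Delta<c$, and equals $1/(2c)$ when $c\le\Delta<2c$. If the negative cell does not exist, the contribution only increases.

All other visible senders are at offsets greater than $8c$. Fix a datum coordinate and list their coefficients by increasing offset. Each run of $c$ coefficients $+1$ is followed by $c$ coefficients $-1$, unless the sequence ends. Every partial sum lies in $[0,c]$. Summation by parts bounds their total contribution between zero and

$$
c\,w_1(8c+1)=1/8.
$$

The reception property follows. This cancellation is why eight loops suffice at every level.

**Recovering the next level.** The tags of blocks $m-1,\dots,m-16$ determine $m\bmod8$. If $m\le16$, the number of entries $\bot$ determines $m$.

Otherwise, suppose $m,m'>16$ differ modulo eight. Write $m-m'=2^a h$ with $h$ odd and $a\le2$. Some $j\in\{1,\dots,16\}$ has $r(m-j)=a+1$. Then $r(m'-j)=a$, so the two tag sequences differ.

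**The invariant.** At the start of level $t\ge1$, a token in block $m$ stores three items: its prefix product within the block, the summary of block $m-1$, and its cell number modulo eight.

Fifteen shifts supply the summaries of all sixteen preceding blocks. At level zero, the embedding supplies the token's own summary, and sixteen one-loop shifts give the same information. One further loop performs these updates.

1. Compute $m\bmod8$. This is the token's cell number modulo eight at the next level.
2. If $m$ is even, multiply the stored prefix on the left by the product of block $m-1$.
3. Put $m'=\lceil m/2\rceil$. If $m'=1$, store $\bot$. Otherwise, new block $m'-1$ consists of old blocks $2m'-3$ and $2m'-2$. Multiply their products in order and flip the tag of the second. This gives its summary, since $r(m'-1)=r(2m'-2)-1$.

The required old blocks are among the three preceding blocks, and the parity of $m$ identifies them. The invariant is preserved.

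The procedure stores a bounded list of summaries, a monoid element, a residue, a bounded program counter, and a flag for level zero. It never stores $t$ or $n$. Each level takes at most 121 loops. After $\lceil\log n\rceil$ levels, every token is in block 1 and holds its full prefix product. Further levels leave that product unchanged.

**The transformer block.** Use one-hot codewords for the finitely many states $\theta$, and write $z_\theta$ for the corresponding coordinate. Values and readout are linear functions of these codewords. Head outputs occupy extra residual coordinates on which all codewords vanish.

For a listening state $\theta$, let $F(\theta,\alpha)$ be its successor after receiving $\alpha$. Let $o$ be the output of the head it listens to. Include the MLP terms

$$
\sum_\alpha \operatorname{ReLU}\bigl(o_\alpha-o_\star-2(1-z_\theta)\bigr)\,e_{F(\theta,\alpha)}
+\operatorname{ReLU}\bigl(o_\star/2-2(1-z_\theta)\bigr)\,e_{F(\theta,\bot)}.
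$$

They vanish when $z_\theta=0$. For a nonlistening state, include $\operatorname{ReLU}(z_\theta)$ times its successor's codeword. Finally, include $-\sum_\theta\operatorname{ReLU}(z_\theta)e_\theta$ to cancel the old state in the residual connection.

Both attention denominators are at most $\log n+2$. By the reception property, the correct successor coordinate exceeds every other state coordinate by at least $1/(8(\log n+2))$. Nearest-codeword projection selects the largest state coordinate.

The MLP is fixed and Lipschitz. For sufficiently small $c_M$, the stated perturbations cannot change this selection. Projection restores the exact codeword after each loop, so errors do not accumulate. □

### A.5 Arbitrary kernels (Theorem 3)

Put $N=\lfloor n/2\rfloor$ and $\eta=\varepsilon/(2\Lambda)$. Define a measure on the integers, supported on $\{1,\dots,N\}$, by

$$
\mu(\Delta)=\sum_{\text{heads}}\frac{w(\Delta)}{w(1)+\cdots+w(N)}.
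$$

Omit heads with zero denominator. The total mass is at most $H$. Define finite sets

$$
U_0=\{0\},\qquad U_{t+1}=U_t\cup\{x:\mu(x-U_t)>\eta\}.
$$

**These sets contain all influence.** Compare the all-identity input with an input having one nonidentity letter at a position $p\in[n-N,n]$. Run the first input without perturbation. We show inductively that the adversary can keep the second run identical outside $p+U_t$ after $t$ loops.

Positions before $p$ agree by causality. Consider a query $i>p$ with $i-p\notin U_{t+1}$. It has the same state in both runs and sees every offset $1,\dots,N$. In each head and each run, the differing keys have share at most

$$
\Lambda\,\mu(i-p-U_t)\le\varepsilon/2.
$$

Lemma 1 lets the adversary make the outputs equal. Correctness of the last label for every choice of $p$ therefore requires $\{0,\dots,N\}\subseteq U_T$.

**These sets grow polynomially.** Maintain a set $A$, initially $\{0\}$, and a list of generators, initially empty. At step $t$, process the points $x\in U_{t+1}\setminus U_t$ one at a time. If $x-U_t$ is disjoint from the current $A$, make $x$ a generator and add $x-U_t$ to $A$.

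Each addition increases $\mu(A)$ by more than $\eta$. The final number $k$ of generators is thus at most $H/\eta=J$. Since $U_T\neq\{0\}$, both $k$ and $T$ are at least one.

After it is processed, each point $x$ belongs to $U_t+A$. Hence every element of $U_t$ is a sum of $t$ elements of the current $A$.

Say that an integer has *length at most $\rho$* if it is a sum of at most $\rho$ signed generators. After the first addition, all elements of $A$ have length at most one. If they have length at most $\rho\ge1$, an addition at step $t\le T-1$ introduces elements of length at most $1+t\rho\le T\rho$.

At the end, elements of $A$ have length at most $T^{k-1}$, and elements of $U_T$ have length at most $T^k$. Counting the possible generator coefficients gives

$$
n/2<|U_T|\le(2T^k+1)^k\le(3T)^{J^2}.
$$

This is (7). □

### A.6 Evaluating the scale gap (Corollaries 1 and 2)

Both arguments of $\Gamma$ in (5) equal $\Lambda$ times a polylogarithmic factor. Both are at least $(\log^2n)/64$. It suffices to estimate $\Gamma(\gamma)$ for such $\gamma$ and large $n$.

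**Standard encodings.** For a global head, (4) is equivalent to

$$
L\ge\max\{n/\gamma,\ (n-1)/(GK)\}. \tag{12}
$$

A local head makes scale one usable once $G$ exceeds a constant. By the first condition in (4), it makes no scale above some $L_1=O(1+\log\gamma)$ usable. Under the hypothesis of Corollary 1, $L_1$ is polylogarithmic.

Let $G=\Gamma(\gamma)$. If $2GL_1>n/8$, then $G=\widetilde\Omega(n)$. Otherwise, there is a scale $b\in(GL_1,2GL_1]$. Its band contains no scale usable through a local head, so some $L\le2GL_1$ satisfies (12). In either case,

$$
G=\widetilde\Omega\bigl(1+\sqrt{n/K}+n/\Lambda\bigr).
$$

Conversely, take $G$ to be a sufficiently large constant multiple of $1+\sqrt{n/K}+n/\gamma$. If $b\le G$, its band contains scale one. If $b>G$, then $b$ itself satisfies (12). Theorem 1 gives Corollary 1.

**Power laws.** The previous-token head makes exactly scale one usable. For the other head, $g(L)=L^{1-\lambda}$ at every scale.

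If $\lambda<1$, then $Z$ and $\max_{L\le R<n}g(R)$ are both $\Theta(n^{1-\lambda})$. Up to constant factors, the usable scales for this head are those with

$$
L\ge n\max\bigl\{\gamma^{-1/(1-\lambda)},\ (GK)^{-1/(1-\lambda)}\bigr\}.
$$

As in the preceding argument, $\Gamma$ is, up to constants, the least $G\ge1$ that exceeds this threshold. Writing $G=n^\tau$ gives the conditions

$$
\tau\ge1-\frac{\beta}{1-\lambda},\qquad \tau\ge1-\frac{\tau}{1-\lambda}.
$$

The second is equivalent to $\tau\ge(1-\lambda)/(2-\lambda)$.

If $\lambda\ge1$, then $g(R)\le2g(L)$ for every $R\ge L$. The second condition in (4) holds automatically because $K\ge2$.

For $\lambda=1$, we have $g(L)=1$ and $Z\le\log n+2\le\gamma$. Thus $\Gamma=1$.

For $\lambda>1$, we have $Z=\Theta(1)$. The usable scales are those up to order $\gamma^{1/(\lambda-1)}$. The largest scale has order $n$, so

$$
\Gamma=\Theta\bigl(1+n\gamma^{-1/(\lambda-1)}\bigr).
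$$

Theorem 1 now gives all three cases of Corollary 2. □
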